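\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pb}{\bar p}
\newcommand{\rb}{\bar\varrho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{External predictions shorten event-driven trials of the risk ratio\\ without changing their power function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External predictions can lower the asymptotic variance of a risk ratio estimator. We show that this gain can be turned into a smaller trial whose error probabilities are exactly those of the unadjusted trial. Given an event-driven design, we construct a randomized sequential procedure that has the same power function in finite samples, whatever the event rate, the covariate distribution and the predictions. Its expected enrolment never exceeds that of the original design by more than a prescribed fraction. In large trials, the part of the design after its first opportunity to reach both decisions shrinks by the variance ratio of the best combination of predictions, uniformly over event rates. Using the predictions for enrolment as well gives savings that persist as events become rare. For Wald's sequential test the procedure attains matching lower bounds. For a design with a fixed number of events, no event can be saved beyond curtailment, but one early look with a vanishing effect on power makes the whole saving available.
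\end{abstract}

\section{Introduction}
The practical reason to bring external predictions into a randomized trial is to reach an equally reliable decision with fewer patients.

\citet{DB} combined the predictions of several black-box models by hybrid augmented inverse probability weighting (AIPW). \citet{MKH} carried this method over to the marginal risk ratio. They proved that the asymptotic variance cannot increase, reported the sample size reductions implied by variance ratios, and named low event rates as a case to be examined. A variance comparison leaves three problems open. The error probabilities are correct only in the limit. The protection against poor predictions also holds only in the limit. Finally, the gain vanishes when all risks are small.

These problems matter particularly for the risk ratio, because its unadjusted analysis is exact. The treatment labels of successive events are independent coin tosses whose bias depends only on the risk ratio and the allocation. A trial that monitors these labels has a known power function, however few or rare its events are. We ask whether predictions can shorten such a trial while leaving \emph{the entire power function unchanged}.

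We show that they can. Theorem~\ref{thm:exact} gives the exact power function and a finite-sample bound on expected enrolment. Theorem~\ref{thm:size} shows that the same procedure realizes the variance reduction of hybrid AIPW, together with any further reduction from preferentially enrolling patients at high predicted risk. Theorem~\ref{thm:lower} proves optimality for Wald's test, and Proposition~\ref{prop:wait} shows why an early look is needed.

Three lines of earlier work are closest. First, information-adaptive designs convert covariate adjustment into smaller trials, with asymptotic control of level and power \citep{MT,VBR}. Optimal enrolment by covariates is likewise understood asymptotically \citep{Neyman,Kato}, and adaptive use of predictions can do harm in finite samples \citep{Mani}. Second, nonasymptotic tests and intervals bound the type~I error, sometimes with asymptotic efficiency, but their power depends on nuisance parameters \citep{RW,Sandoval,ZD}. Third, sequential sampling can remove nuisance parameters exactly \citep{Stein,Wald,Huber17}, or guarantee a bound on the error of an estimated risk or risk ratio \citep{Huber22,Mendo25}. These last methods use no covariates. Our procedure is a Bernoulli factory in the sense of \citet{KO}. The use of martingales of unbiased estimates in such factories is due to \citet{LKPR}, and \citet{Mendo19} bounded their cost by an information inequality. Signed kernels were used for approximate reductions between models by \citet{LBP}. To our knowledge, no earlier procedure reproduces the power function of an unadjusted trial at the sample size of the efficient adjusted one.

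\section{Risk ratio testing}

\subsection{Setting and target}
Candidates for the trial are independent copies of $Z=(X,A,Y)\sim P$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in\{0,1\}$.

\begin{assumption}[Randomization]\label{ass:model}
$A$ is independent of $X$, the probabilities $\pi_a=\Prob(A=a)>0$ are known, and $p_a=\E(Y\mid A=a)>0$ for $a=0,1$.
\end{assumption}

Write $h^*(x,a)=\E(Y\mid X=x,A=a)$ and
\[
R=p_1/p_0,\qquad \pb=\pi_0p_0+\pi_1p_1,\qquad q=\frac{\pi_1R}{\pi_0+\pi_1R}.
\]
An \emph{event} is a patient with $Y=1$, and its \emph{label} is that patient's $A$. When all candidates are enrolled, successive labels are independent $\operatorname{Bernoulli}(q)$ variables. Let $J_t$ be the sum of the first $t$ labels.

An \emph{event-driven design} is a pair of disjoint sets $B_0,B_1\subset\mathbb N_0\times\mathbb Z$ whose union $B$ excludes the origin. It stops at $T=\min\{t:(t,J_t)\in B\}$, with decision $r$ if the final state is in $B_r$. For the walk started at a state $u$, let $H(u)$ be the probability of decision~1 and $e(u)$ the expected number of further events. The power function is $\beta(q)=H(0)$, and the expected enrolment is $\E N_0=\E T/\pb$. We require that $\E T<\infty$ for all $q$ and that
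\[
\Lambda=\sup_{0<q<1}\ \sup_u\ e(u)/e(0)<\infty .
\]

Fix a reference value $q_0\in(0,1)$. Put $\sigma^2=q_0(1-q_0)$, $s(t,j)=j-q_0t$ and $S_t=s(t,J_t)$. Our two main examples are indexed by a number $M$, the order of the number of events. \emph{Wald's sequential probability ratio test} has
\[
B_1=\{s\ge b_1\sqrt M\},\qquad B_0=\{s\le-b_0\sqrt M\},
\]
with $b_0,b_1>0$ fixed. A \emph{group-sequential design} has a fixed number of looks, at event counts $t_1<t_2<\cdots$ of exact order $M$. At each look it decides~1 if $s$ is at least an upper threshold and~0 if $s$ is below a lower one. The thresholds are $O(\sqrt M)$ and coincide at the last look, whose rule also applies to all later states. A \emph{fixed-event design} has a single look.

A \emph{procedure} sees the covariates of one candidate at a time and chooses whether to enrol that candidate, in which case it observes $(A,Y)$. It may use auxiliary randomness, and it must stop almost surely with a decision. Let $N$ be the number it enrols. We call it an \emph{exact copy} of a design if
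\[
\Prob(\text{decision }1)=\beta(q)\quad\text{for every $P$ satisfying Assumption~\ref{ass:model}.}
\]
The risk ratio here is always that of the full candidate population.

\subsection{The variance ratio}
Let $\phi_R(Z;h)$ be the influence function of the AIPW risk ratio estimator with prediction function $h$, and let $V_R^h$ be its variance \citep{MKH}. Since $\pb q(1-q)=\pi_1p_1(1-q)=\pi_0p_0q$, it can be written as
\[
\phi_R(Z;h)=\frac{R\{(A-q)Y-(A-\pi_1)g(X)\}}{\pb q(1-q)},\qquad g=(1-q)h(\cdot,1)+qh(\cdot,0).
\]
Let $g^*$ correspond to $h^*$. The choice $h=0$ gives the estimator based on event counts, with $V_R^0=R^2/\{\pb q(1-q)\}$.

We allow a prespecified enrolment probability $\varrho(x)\in[\varrho_-,1]$, where $\varrho_->0$. With $\rb=\E\varrho(X)$, define
\begin{equation}\label{eq:kappa}
\kappa(g,\varrho)=\frac{\rb}{\pb q(1-q)}\,
\E\left[\frac{\{(A-q)Y-(A-\pi_1)g(X)\}^2}{\varrho(X)}\right],
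\qquad \kappa_\F=\inf_{g\in\F}\kappa(g,\varrho).
\end{equation}
Here $\F$ is a finite-dimensional linear space. It is spanned by the external predictions $f_1(\cdot,a),\dots,f_k(\cdot,a)$ for $a=0,1$, optionally by a regression $\hat h(\cdot,a)$ fitted within the trial, and by any other prespecified functions.

Ordinary enrolment is $\varrho\equiv1$, and then $\kappa(g,1)=V_R^h/V_R^0$. In this case $\kappa_\F V_R^0$ is at most the variance of the influence function of either the direct or the componentwise hybrid estimator of \citet{MKH}, formed from the same prediction functions. The reason is that both influence functions have the form above with $g\in\F$.

\subsection{An exact copy}\label{sec:copy}
The procedure maintains a signed measure $\nu$ on states and changes it in ways that preserve the expectation of $\ip\nu H=\sum_u\nu(u)H(u)$, whatever $q$ is. AIPW scores can move $\nu$ faster than the events do, but they create some negative mass. A negative weight at $u$ can be honoured by running the design from $u$ and reversing its decision, provided that some probability is held in reserve on both decisions.

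Write $\|\cdot\|$ for the $\ell^1$ norm, $\nu_-$ for the negative part of $\nu$, $\one_u$ for the point mass at $u$, and $\mathsf S_a\nu$ for $\nu$ translated by $(1,a)$. Fix $\delta\in(0,1/3]$ and an integer $m\ge8/\delta$. Each stage uses new candidates, all of whom are enrolled unless stated otherwise.

\paragraph{Stage 1: reserve.} Run the design until it stops or has seen $m$ events. The \emph{permuted run} is the design applied to the label sequence after a uniformly random permutation of its first $m$ entries.

If $T\le m$, report the design's decision with probability $1-\delta$. With probability $\delta$, report that of the permuted run, acquiring an unobserved label only when that run calls for it. The procedure then ends.

If $T>m$, let $u_1=(m,J_m)$. Let $\mu$ be the conditional law, given the labels, of the state of the permuted run after $m$ labels or at its stopping time, whichever comes first. Put
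\[
\eta=\delta\min\{\mu(B_0),\mu(B_1),1/\Lambda\}.
\]

\paragraph{Stage 2: learning.} Let $m_1=\lfloor\delta m/4\rfloor$. Enrol until $m_1$ events occur, and let $n_1$ be the number enrolled. Fit $\hat h$ on the next $n_1$ patients. On $n_1$ further patients, regress
\[
Y^\dagger/\sqrt{\varrho(X)},\qquad\text{where }Y^\dagger=(1-q_0)AY/\pi_1+q_0(1-A)Y/\pi_0,
\]
on $\F/\sqrt\varrho$ using the estimator of \citet{FW}. Multiply the fit by $\sqrt\varrho$, clip it to $[0,1]$ and replace values below $\delta$ by zero. Call the result $\hat g$.

For a candidate, draw $I\sim\operatorname{Bernoulli}\{\varrho(X)\}$ and an independent random sign $\zeta$, and define
\begin{equation}\label{eq:D}
\tilde Y=\frac{IY}{\varrho(X)},\qquad
D=\frac{I}{\varrho(X)}\bigl\{(A-q_0)Y-(A-\pi_1)\hat g(X)+\sqrt\delta\,\zeta Y\bigr\}.
\end{equation}
Enrol a fourth block, regardless of $I$, until it contains $m_1$ events. Set $c=\sigma^2m_1/\sum D_i^2$, summing over this block, with $c=1$ if the sum is zero.

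\paragraph{Stage 3: moves.} Start with $\nu=\one_{u_1}$. On the basis of the past, propose moves of the following kinds. A \emph{data move} specifies a finitely supported measure $\Phi\ge0$, takes one candidate and sets
\begin{equation}\label{eq:move}
\nu\leftarrow\nu+W_1(\mathsf S_1\Phi-\Phi)+W_0(\mathsf S_0\Phi-\Phi).
\end{equation}
In a \emph{plain} move the candidate is enrolled and $(W_1,W_0)=(AY,(1-A)Y)$. In an \emph{adjusted} move the candidate is enrolled if and only if $I=1$, and
\[
(W_1,W_0)=(q_0\tilde Y+D,\ (1-q_0)\tilde Y-D).
\]
A \emph{resampling move} specifies a finitely supported probability measure $G$, draws $u'\sim G$ and sets $\nu\leftarrow\nu-G+\one_{u'}$. Two resampling moves never follow each other.

A move is refused unless $\|\nu_-\|\le\eta$ will hold after it, whatever its outcome. A data move is also refused unless $\Phi(B)=0$ and
\begin{equation}\label{eq:budget}
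(1-\delta)(n+1)\le\textstyle\sum_i\|\Phi_i\|+\delta m .
\end{equation}
Here $n$ is the number enrolled so far in this stage, and the sum is over the previous data moves and the proposed one. The stage ends at the first refusal.

\paragraph{Stage 4: decision.} Choose one of the following actions.
\begin{itemize}
\item With probability $(1-\delta)|\nu(u)|$, run the design from $u$ and report its decision, reversed if $\nu(u)<0$.
\item With probability $\delta\mu(u)$, for $u\notin B$, run the design from $u$ and report its decision.
\item With probability $\delta\mu(B_r)-(1-\delta)\|\nu_-\|$, report $r\in\{0,1\}$.
\end{itemize}
These numbers are nonnegative by the choice of $\eta$. They sum to one because every move preserves $\sum_u\nu(u)=1$.

\begin{theorem}[Exact power and finite-sample protection]\label{thm:exact}
For every event-driven design, all predictions and every rule for proposing moves, this procedure is an exact copy. For every $P$ satisfying Assumption~\ref{ass:model},
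\[
\E N\le(1+9\delta)\,\E N_0 .
\]
\end{theorem}

\subsection{Efficient choice of moves}\label{sec:leap}
Put $\ell=\log M$, $L=\lceil M/\ell^8\rceil$, $L_0=\lceil\delta L\rceil$ and $w=M^{3/4}$. Define the box
\[
Q(u)=u+\{(t,j):0\le t\le2L,\ |s(t,j)|\le\ell^3\sqrt L\}.
\]
We keep track of a current state $u$, initially $u_1$. If $Q(u)$ meets $B$, we propose a plain move with $\Phi=\one_u$, called a \emph{step}, and advance $u$ by $(1,A)$ if $Y=1$. Otherwise we make a \emph{leap}.

To describe a leap, take $u$ as the origin and let $\varphi_v$ be the $N(0,v)$ density. For $\vartheta=(\tilde t,\tilde s,v)$ let
\[
G_\vartheta(t,j)=\varphi_{w^2}(t-\tilde t)\,\varphi_v\{s(t,j)-\tilde s\},
\]
and let $\bar G_\vartheta$ be its restriction to $Q(u)$, normalized to have mass one. A leap has three parts.
\begin{enumerate}
\item \emph{Spread.} Put $\tilde t_0=(1-\delta/2)L_0$. Consider a number $K\in\{0,\dots,L_0\}$ with probabilities proportional to $\varphi_{w^2}(K-\tilde t_0)$, and a uniformly random set of $K$ of the next $L_0$ events. The \emph{virtual walk} is the design started at $u$ and given only the labels of this set, in order. We do not draw the set but average over it. Until $L_0$ events have occurred, make plain moves in which $\Phi(u')$ is the probability, given the data, that the virtual walk is at $u'\notin B$ and that the next event belongs to the set. With $\bar q$ the mean of the $L_0$ labels, initialize $\vartheta$ at
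\[
\vartheta_0=(\tilde t_0,\ \tilde t_0(\bar q-q_0),\ v_0),\qquad v_0=\sigma^2\tilde t_0(L_0-\tilde t_0)/L_0 .
\]
\item \emph{Advance.} Until $\tilde t\ge L$, make adjusted moves with $\Phi=c\bar G_\vartheta$. After each one, set
\begin{equation}\label{eq:theta}
\vartheta\leftarrow\vartheta+\bigl(c\tilde Y,\ cD,\ c\sigma^2\tilde Y+c(1-2q_0)D-c^2D^2\bigr).
\end{equation}
Reaching $v\le0$ counts as a refusal.
\item \emph{Resample} with $G=\bar G_\vartheta$, and take $u'$ as the new current state.
\end{enumerate}

Now let $M\to\infty$, with $\pi_1$ and $\varrho_-$ fixed and $q_0=q_0(M)$ in a compact subset of $(0,1)$. A sequence of laws $P=P_M$ is \emph{local} if $\sqrt M(q-q_0)$ is bounded. This is the range in which our examples have nontrivial power. The event rate, the covariate distribution, $h^*$, $\varrho$ and the predictions may all vary arbitrarily with $M$, so statements about all local sequences are uniform in these quantities.

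\begin{assumption}[Regular designs]\label{ass:regular}
$\Lambda=M^{o(1)}$, and there are integers $m_0=O(M)$ such that
\[
\Prob_{q_0}(T\le m_0,\ \text{decision }r)\ge1/\log M\qquad(r=0,1).
\]
Along every local sequence, $\sup_ue(u)=O(M)$. Along every local sequence and for every $\varepsilon_M\to0$, the walk spends an expected number $o(M)$ of events at states that are within $\varepsilon_MM$ in $t$ and $\varepsilon_M\sqrt M$ in $s$ of some point of $B$.
\end{assumption}

\begin{proposition}[Regularity]\label{prop:regular}
Assumption~\ref{ass:regular} holds for Wald's test with $m_0=o(M)$, and for group-sequential designs with $m_0=t_1$.
\end{proposition}

\begin{theorem}[Sample size of the exact copy]\label{thm:size}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:regular} hold and that $\dim\F\le d_M=o(M/\log M)$. Use the moves above, with $\delta=\ell^{-1/2}$ and $m=m_0+\lceil\delta M\rceil$. Along every local sequence,
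\[
\pb\,\E N\le\E\min(T,m_0)+\min(1,\E\kappa_\F)\,\E(T-m_0)_++o(M).
\]
In particular, if $m_0=o(M)$ and $\E T$ is of exact order $M$, then
\[
\E N\le\{\min(1,\E\kappa_\F)+o(1)\}\,\E N_0 .
\]
\end{theorem}

The expectation of $\kappa_\F$ is over $\hat h$. Only the saving is asymptotic, since Theorem~\ref{thm:exact} applies to each member of the sequence. For fixed $P$ on a Euclidean covariate space and $\varrho\equiv1$, adding slowly refined histogram bases to $\F$ gives $\kappa_\F\to V_R^{h^*}/V_R^0$. Thus the semiparametric bound is reached with no assumption on $h^*$.

\subsection{Lower bounds}
Let $\omega(x)=\E[(A-q)^2\{Y-h^*(X,A)\}^2\mid X=x]$.

\begin{theorem}[Optimality for Wald's test]\label{thm:lower}
Consider any exact copies of Wald's test and any local sequence.
\begin{enumerate}
\item[(a)] If the copies enrol every candidate, then $\E N\ge\{V_R^{h^*}/V_R^0-o(1)\}\,\E N_0$.
\item[(b)] Suppose that $h^*(\cdot,1)=Rh^*(\cdot,0)$ and that some $\varrho^*\propto\sqrt\omega$ takes values in $[\varrho_-,1]$. Then, for every adaptive enrolment rule, $\E N\ge\{\kappa(g^*,\varrho^*)-o(1)\}\,\E N_0$.
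\end{enumerate}
\end{theorem}

When $g^*\in\F$, Theorem~\ref{thm:size} attains these bounds with $\varrho\equiv1$ and $\varrho=\varrho^*$, respectively. The next result shows that the dependence on $m_0$ in that theorem cannot be removed.

\begin{proposition}[Events that cannot be saved]\label{prop:wait}
Suppose that $T$ is bounded and that every label sequence leading to decision $r$ contains at least $j$ events in arm $a$. Then, almost surely under every $P$, an exact copy reports $r$ only after observing at least $j$ events in arm $a$.
\end{proposition}

\section{Examples}

\subsection{Fixed-event and group-sequential designs}
Suppose that a design decides~1 when at least $j$ of its first $t$ events are treated. By Proposition~\ref{prop:wait}, an exact copy must wait for $j$ treated events or $t-j+1$ control events. With ordinary enrolment, this is when the original decision becomes certain, so even perfect predictions save nothing beyond curtailment. For a group-sequential design with ordinary enrolment, the same proposition and the law of large numbers give $\pb\,\E N\ge t_1-o(M)$. A small change in the design removes this obstruction.

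\begin{corollary}[One early look]\label{cor:look}
For every group-sequential design, including a fixed-event design, there is $t_0=o(M)$ with the following property. Adding a look at $t_0$ with thresholds $\pm\sqrt M$ changes the power function by $o(1)$, uniformly in $q\in(0,1)$. With $\F$ as in Theorem~\ref{thm:size}, the modified design has an exact copy satisfying $\E N\le\{\min(1,\E\kappa_\F)+o(1)\}\E N_0$ along local sequences, where $N_0$ refers to the original design.
\end{corollary}

The power function of the modified design is again a finite binomial sum, so its level and power can be computed exactly before the trial.

\subsection{Low event rates}
Adjustment alone gives little when all risks are small, because $V_R^{h^*}/V_R^0\ge1-\sup h^*$. Enrolment by predicted risk behaves differently. If the conditional risk ratio is constant and $\varrho\propto h^*(\cdot,0)^{1/2}$, then \eqref{eq:kappa} gives
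\[
\kappa(0,\varrho)=\{\E h^*(X,0)^{1/2}\}^2\big/\,\E h^*(X,0).
\]
This is the familiar gain from Neyman allocation. It does not change when all risks are multiplied by a constant, so the external model needs to be correct only up to such a factor.

For example, let $R=1$, and let one fifth of the population have risk $4\pb$ and the rest risk $\pb/4$. The optimal factors in Theorem~\ref{thm:lower} are
\[
1-3.25\,\pb\qquad\text{and}\qquad0.16\bigl\{(1-4\pb)^{1/2}+(1-\pb/4)^{1/2}\bigr\}^2 .
\]
At $\pb=0.01$ they correspond to limiting savings of $3\%$ and $37\%$. As $\pb\to0$ the second saving tends to $36\%$, with $1.6$ times as many candidates screened. If the external model is wrong, or the conditional risk ratio is not constant, both conclusions of Theorem~\ref{thm:exact} still hold.

\section{Discussion}
Exact error probabilities, protection against poor predictions and semiparametric efficiency can be obtained together for the risk ratio, uniformly over event rates. It suffices that a regular design be able to reach both decisions early.

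The results have several limitations. The procedure is randomized, observes each outcome before taking the next candidate, and controls expected rather than maximal enrolment. The tuning in Section~\ref{sec:leap} was chosen for a short proof and gives slow convergence. We have run no simulations and claim no saving at a few hundred patients. For designs whose first look is of order $M$, our upper and lower bounds need not agree. We also do not know whether the factor $1+9\delta$ can be replaced by one while retaining efficiency.

\appendix
\section{Proofs}
Whenever all candidates are enrolled, Wald's identity shows that the expected number of events is $\pb$ times the expected enrolment. We use this without further comment. We write $\E'$ for expectation given Stages~1 and~2, on the event $T>m$, and $N'$ for the enrolment in Stages~3 and~4.

\subsection{Exactness and finite-sample protection}
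\begin{lemma}[Balance]\label{lem:balance}
Stage~3 ends almost surely. Suppose that $F$ is bounded, $\chi\ge0$, and
\[
qF\{u+(1,1)\}+(1-q)F\{u+(1,0)\}=F(u)-\chi(u)\qquad(u\notin B).
\]
Then the final measure $\nu$ satisfies $\E'\ip\nu F+\pb\,\E'\sum_i\ip{\Phi_i}\chi=F(u_1)$.
\end{lemma}

\begin{proof}
Randomization gives $\E'\tilde Y=\pb$ and $\E'D=\pb(q-q_0)$. Hence, for both kinds of data move, $W_1$ and $W_0$ have conditional means $\pb q$ and $\pb(1-q)$. Since $\Phi(B)=0$, the move \eqref{eq:move} changes $\ip\nu F$ by $-\pb\ip\Phi\chi$ in conditional expectation. A resampling move changes it by zero in conditional expectation. Refusals are determined before the outcome of a move is seen. The identity therefore holds when Stage~3 is truncated after any fixed number of moves.

Take $(F,\chi)=(e,1)$. As $\|\nu\|\le1+2\eta$, the expectation of $\sum_i\|\Phi_i\|$ is bounded independently of the truncation. By \eqref{eq:budget}, so is the expected enrolment. Each data move enrols with probability at least $\varrho_-$, so the number of moves is almost surely finite. Bounded and monotone convergence remove the truncation.
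\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given $\nu$ and $\mu$, Stage~4 reports~1 with probability
\[
(1-\delta)\{\ip{\nu_+}H+\ip{\nu_-}{1-H}\}+\delta\ip\mu H-(1-\delta)\|\nu_-\|
=(1-\delta)\ip\nu H+\delta\ip\mu H .
\]
Lemma~\ref{lem:balance} with $(F,\chi)=(H,0)$ gives $\E'\ip\nu H=H(u_1)$. Thus, on $T>m$, the conditional probability of reporting~1 is $1-\delta$ times that for the original run plus $\delta$ times that for the permuted run.

The same holds on $T\le m$. Indeed, the labels after $T$ are independent, identically distributed and independent of the past, so acquiring them in another order does not alter their law. The permuted sequence has the same law as the original one. Hence the probability of reporting~1 is $\beta(q)$.

Next, \eqref{eq:budget}, $\pb\le1$ and Lemma~\ref{lem:balance} show that the enrolment $n$ in Stage~3 satisfies
\[
(1-\delta)\pb\,\E'n\le e(u_1)-\E'\ip\nu e+\delta m .
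\]
Stage~4 uses at most $\ip{|\nu|}e+\delta\ip\mu e$ events in conditional expectation, and
\[
\ip{|\nu|}e\le\ip\nu e+2\eta\Lambda\,\E T\le\ip\nu e+2\delta\,\E T .
\]
Consequently,
\begin{equation}\label{eq:crude}
\pb\,\E'N'\le\frac{e(u_1)+\delta m+2\delta\,\E T}{1-\delta}+\delta\ip\mu e .
\end{equation}

Let $T'$ be the length of the permuted run, so that $\E T'=\E T$. Stage~1 uses at most $\E\min(T,m)+\delta\E(T';T\le m)$ events in expectation, and Stage~2 at most $\delta m\Prob(T>m)$. Moreover,
\[
\E\{e(u_1);T>m\}=\E(T-m)_+,\quad \E\{\ip\mu e;T>m\}\le\E(T';T>m),\quad m\Prob(T>m)\le\E T .
\]
Adding the contributions gives $\pb\,\E N\le(1+5\delta)(1-\delta)^{-1}\E T$. For $\delta\le1/3$ this is at most $(1+9\delta)\E T$.
\end{proof}

\subsection{The reserve and the learned score}
Until the end of the proof of Theorem~\ref{thm:size}, we assume its conditions and take $M$ large. Constants $C$ may change from line to line but do not depend on $M$ or on the data. We write $a\lesssim b$ for $a\le\ell^Cb$.

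\begin{lemma}[Size of the reserve]\label{lem:reserve}
$\Prob(T>m,\ \eta<M^{-1/8})\to0$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, we can choose $z=C(M\log\ell)^{1/2}$ so that $\Prob_{q_0}(|S_{m_0}|>z)\le1/(2\ell)$. Then
\[
E_r=\{T\le m_0,\ \text{decision }r,\ |S_{m_0}|\le z\}
\]
has probability at least $1/(2\ell)$ under $q_0$. Given their sum, independent labels are uniformly arranged, so $\mu(B_r)\ge\Prob_{q_0}(E_r\mid J_m)$.

Put $m'=m-m_0=\lceil\delta M\rceil$, and note that $z=o(m')$. By Stirling's formula, a $\operatorname{Binomial}(m',q_0)$ variable takes each integer value within $2z$ of its mean with probability at least $C^{-1}(m')^{-1/2}\exp(-Cz^2/m')$. Every point probability of $J_m$ is at most $C(m')^{-1/2}$. On $|S_m|\le z$, Bayes' formula therefore gives
\[
\mu(B_r)\ge(C\ell)^{-1}\exp(-C\ell^{1/2}\log\ell)=M^{-o(1)} .
\]
The event $|S_m|\le z$ has probability tending to one along local sequences. Finally, $\delta$ and $1/\Lambda$ are also $M^{-o(1)}$.
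\end{proof}

We use the following result of \citet{FW}. Given $n$ independent and identically distributed observations with responses bounded in absolute value by $C_0$, and any $d$-dimensional linear space of features, their estimator has expected squared prediction error at most $2C_0^2d/n$ above the infimum over that space. No condition on the features is required.

\begin{lemma}[Learning]\label{lem:learn}
Let $\gamma=\E'D^2/(\pb\sigma^2)$. Then $\gamma\ge4\delta$ and $\E(\rb\gamma)\le\E\kappa_\F+o(1)$. With probability tending to one,
\begin{equation}\label{eq:c}
|c\gamma-1|\le M^{-1/3}.
\end{equation}
If \eqref{eq:c} holds and $c\ge\rb$, then $c\le1/\delta$, $\E'D^2\le C\pb$ and $\E'|D|\lesssim\pb$.
\end{lemma}

\begin{proof}
Define $\mathcal R(g)=\E[\{(A-q_0)Y-(A-\pi_1)g(X)\}^2/\varrho(X)]$. Then $\E'D^2=\mathcal R(\hat g)+\delta\E\{Y/\varrho(X)\}$, and the last term lies between $\delta\pb$ and $C\delta\pb$. This gives $\gamma\ge4\delta$.

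Expanding the square shows that $\mathcal R(g)$ differs from $\pi_0\pi_1\E[\{Y^\dagger-g(X)\}^2/\varrho(X)]$ by a constant. For the negative binomial variable $n_1$ we have $\E(1/n_1)\le\pb/(m_1-1)$. The expected excess of $\mathcal R$ at the unclipped fit, over its infimum on $\F$, is thus at most $Cd_M\pb/(m_1-1)=o(\pb)$.

The function $g_0=\E(Y^\dagger\mid X)$ lies in $[0,1]$ and has mean at most $C\pb$. Clipping therefore does not increase $\mathcal R$. Replacing a value $y\in[0,\delta)$ by zero increases the squared distance to $g_0$ by $g_0^2-(y-g_0)^2\le2\delta g_0$, so it increases $\mathcal R$ by at most $C\delta\pb$. Replacing $q_0$ by $q$ changes $\mathcal R^{1/2}$ uniformly by $O\{(\pb/M)^{1/2}\}$, and $\inf_\F\mathcal R\le\mathcal R(0)\le C\pb$. These facts prove the bound on $\E(\rb\gamma)$.

Given $\hat g$, the variables $D_i^2-\gamma\sigma^2Y_i$ have mean zero and variance at most $C\pb(\gamma+\gamma^2)$, because $D$ is bounded. Wald's second identity for the fourth block gives
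\[
\E\left\{\left(\frac{\sum D_i^2}{\gamma\sigma^2m_1}-1\right)^2\ \middle|\ \hat g\right\}\le\frac{C(1+1/\gamma)}{m_1}\lesssim\frac1M .
\]
Chebyshev's inequality yields \eqref{eq:c}.

If also $c\ge\rb\ge\varrho_-$, then $\gamma\le2/\varrho_-$ and $c\le2/\gamma\le1/\delta$. Hence $\E'D^2\le C\pb$, and the triangle inequality gives $\E'\hat g(X)^2\le C\pb$. Since $\hat g\le\hat g^2/\delta$, we obtain $\E'|D|\le C\pb/\delta$.
\end{proof}

\subsection{Accuracy of a leap}
During a leap from $u$, let $\xi$ equal $\one_u$ plus the change in $\nu$ since the leap began.

\begin{lemma}[One leap]\label{lem:leap}
Suppose that \eqref{eq:c} holds and $c\ge\rb$. Run a leap without applying the refusal rules of Section~\ref{sec:copy}. Given the past, the following hold with probability $1-O(1/M)$.
\begin{enumerate}
\item[(i)] The leap is completed, $v$ remains positive, and every spreading move has $\|\Phi\|\ge1-\delta$.
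\item[(ii)] Each move, whatever its outcome, leaves $\|\xi_-\|\lesssim M^{-1/4}$. At the end, $\|\xi-\one_{u'}\|\lesssim M^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u$ as the origin. Note that $M\lesssim v_0\le L/2$.

\emph{Spreading.} By \eqref{eq:move}, $\xi$ is at all times the conditional law of the virtual walk given the data. It is therefore a probability measure.

Unconditionally, the virtual walk receives at most $L_0$ independent $\operatorname{Bernoulli}(q)$ labels. By Hoeffding's maximal inequality it leaves $Q(u)$ with probability at most $M^{-10}$. By Markov's and Hoeffding's inequalities, the following two statements then hold with probability $1-O(1/M)$: the conditional probability of leaving $Q(u)$, given the $L_0$ labels, is at most $M^{-5}$, and $|\bar q-q_0|\le\ell L_0^{-1/2}$. Since $Q(u)$ does not meet $B$, each spreading move then has mass at least $\E K/L_0-M^{-5}\ge1-\delta$.

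Ignoring stopping changes the final $\xi$ by at most $2M^{-5}$. Without stopping, the first coordinate is $K$. Given $K=t$, the second is hypergeometric with mean $t\bar q$ and variance
\[
v(t)=t(L_0-t)\bar q(1-\bar q)/(L_0-1).
\]
Apart from probability $M^{-10}$, we have $|K-\tilde t_0|\le\ell w$. For $t$ in this range,
\[
|(t-\tilde t_0)(\bar q-q_0)|/\sqrt{v_0}\lesssim M^{-1/4},\qquad|v(t)/v_0-1|\lesssim M^{-1/4}.
\]
A hypergeometric variable is distributed as a sum of independent Bernoulli variables \citep{VM}. Such a sum, with variance $v$, is within $Cv^{-1/2}$ in total variation of the rounded normal variable with the same mean and variance \citep[Theorem~7.1]{CGS}. The probabilities of the rounded normal differ from the normal density at the integers by $O(v^{-1/2})$ in $\ell^1$. The total variation distance between two normal laws is bounded by a constant times the sum of the two displayed quantities. It follows that
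\begin{equation}\label{eq:start}
\|\xi-G_{\vartheta_0}\|\lesssim M^{-1/4}
\end{equation}
at the end of spreading. The initial value of $|\tilde s|$ is at most $\ell\sqrt L$.

\emph{The path of $\vartheta$.} Consider $n_*=\lceil2L/(c\pb)\rceil$ candidates. The increments in \eqref{eq:theta} have means
\[
c\pb,\qquad c\pb(q-q_0),\qquad c\pb\{\sigma^2(1-c\gamma)+(1-2q_0)(q-q_0)\}.
\]
Over $n_*$ candidates, these means sum to at least $2L$, to $O(\sqrt L)$ and to $O(LM^{-1/3})$, respectively.

By Lemma~\ref{lem:learn}, each increment, and also $\tilde Y+|D|$, is $\lesssim1$ in absolute value and has second moment $\lesssim\pb$. In addition, $n_*c^2\E'D^2\le2L$. Bernstein's maximal inequality shows that, with probability $1-O(1/M)$, all the centred partial sums are $\lesssim\sqrt M$ in absolute value, and those of $cD$ are at most $\ell\sqrt L$. On this event the advance ends within $n_*$ candidates,
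\begin{equation}\label{eq:activity}
\textstyle\sum_i(\tilde Y_i+|D_i|)\lesssim M,
\end{equation}
and throughout the advance
\[
L_0/2\le\tilde t\le3L/2,\qquad|\tilde s|\le\ell^2\sqrt L,\qquad v_0/2\le v\le2v_0 .
\]
This proves~(i). For such $\vartheta$, Gaussian tail bounds and Poisson summation give $\|\bar G_\vartheta-G_\vartheta\|\le M^{-10}$.

\emph{Cancellation.} Regard $\vartheta\mapsto G_\vartheta$ as a smooth map into $\ell^1$, with partial derivatives $\partial_1,\partial_2,\partial_3$. For $v\ge1$,
\[
\partial_3G=\tfrac12\partial_2^2G,\qquad\|\partial_1^i\partial_2^jG\|\le C_{ij}w^{-i}v^{-j/2}.
\]
For $\vartheta$ as above and any vector $\Delta$ with $|\Delta|\lesssim1$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\bigl\|G_{\vartheta+\Delta}-G_\vartheta-\Delta_1\partial_1G-\Delta_2\partial_2G-\tfrac12(\Delta_3+\Delta_2^2)\partial_2^2G\bigr\|
\lesssim|\Delta|\,M^{-5/4},
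\end{equation}
because every omitted derivative of order two or three has norm $O(w^{-2}+w^{-1}v^{-1/2}+v^{-3/2})$.

Now $\mathsf S_aG_\vartheta=G_{\vartheta+(1,a-q_0,0)}$, and the weights of an adjusted move satisfy
\[
\sum_aW_a=\tilde Y,\qquad\sum_aW_a(a-q_0)=D,\qquad\sum_aW_a(a-q_0)^2=\sigma^2\tilde Y+(1-2q_0)D .
\]
Apply \eqref{eq:taylor} to the two translations and to the increment \eqref{eq:theta}. The change $c\sum_aW_a(\mathsf S_a\bar G_\vartheta-\bar G_\vartheta)$ in $\xi$ and the change in $G_\vartheta$ have the same leading term,
\[
c\tilde Y\,\partial_1G+cD\,\partial_2G+\tfrac12c\{\sigma^2\tilde Y+(1-2q_0)D\}\,\partial_2^2G .
\]
Their difference has norm $\lesssim(\tilde Y+|D|)M^{-5/4}$, for every possible value of $(\tilde Y,D)$.

By \eqref{eq:start} and \eqref{eq:activity}, $\|\xi-G_\vartheta\|\lesssim M^{-1/4}$ throughout the advance and after any possible outcome of the next adjusted move. Since $G_\vartheta\ge0$, this bounds $\|\xi_-\|$. After resampling, $\xi-\one_{u'}$ equals the previous value of $\xi-\bar G_\vartheta$, whichever $u'$ is drawn. This proves~(ii).
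\end{proof}

\subsection{Sample size of the exact copy}
\begin{proof}[Proof of Theorem~\ref{thm:size}]
Condition on Stages~1 and~2. First suppose that $\eta\ge M^{-1/8}$, that \eqref{eq:c} holds and that $c\ge\rb$. All remainder terms below are uniform over this event.

\emph{Adjusted moves.} Let $\tau$ be their number. Each has mass $c$, so Lemma~\ref{lem:balance} with $(F,\chi)=(e,1)$ gives
\begin{equation}\label{eq:work}
\pb c\,\E'\tau\le e(u_1)+\eta\sup_ue(u)=e(u_1)+o(M).
\end{equation}
Each enrols with probability $\rb$. Their contribution to $\pb\,\E'N'$ is therefore at most $(\rb/c)e(u_1)+o(M)$.

\emph{Spreading moves.} In a completed leap, $\sum c\tilde Y_i\ge L-L_0$. The expectation of this sum over all adjusted moves is $\pb c\,\E'\tau=O(M)$. The expected number of leaps begun is thus $O(M/L)=O(\ell^8)$. Each spends at most $L_0$ events on spreading, for a total contribution of $O(\delta M)$.

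\emph{Steps.} Let $\chi(u)$ indicate that $Q(u)$ meets $B$. Let $e_\chi(u)$ be the expected sum of $\chi$ over the states visited before stopping by the design started at $u$. Lemma~\ref{lem:balance} with $F=e_\chi$ bounds the contribution of steps by $e_\chi(u_1)+o(M)$.

\emph{Stage 4.} By Markov's inequality and Lemma~\ref{lem:leap}, with probability $1-o(1)$ at most $\ell^9$ leaps are begun and the conclusions of that lemma hold for all of them. Steps leave $\nu-\one_u$ unchanged, where $u$ is the current state. The accumulated error is then $\lesssim M^{-1/4}$, which is below $\eta$, so no move is refused because of negative mass.

On this event, every plain move adds a nonnegative amount to $\sum_i\|\Phi_i\|-(1-\delta)n$. The adjusted moves add the independent amounts $c-(1-\delta)I_i$, which have range at most one and mean at least $\delta\varrho_-$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, the probability that their partial sums ever fall below $1-\delta m$ is at most
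\[
\exp\{-8\delta\varrho_-(\delta m-1)\}=o(1).
\]
Thus \eqref{eq:budget} also holds throughout with probability $1-o(1)$.

With probability $1-o(1)$, Stage~3 therefore ends only because the current state $u$ lies in $B$. Then $e(u)=0$ and $\|\nu-\one_u\|=o(1)$, so $\ip{|\nu|}e+\delta\ip\mu e=o(M)$. In every case this quantity is $O(M)$. Stage~4 contributes $o(M)$.

Combining the four contributions gives
\begin{equation}\label{eq:fine}
\pb\,\E'N'\le\min(1,\rb/c)\,e(u_1)+e_\chi(u_1)+o(M).
\end{equation}
If instead $c<\rb$, then \eqref{eq:fine} follows from \eqref{eq:crude}. By Lemmas~\ref{lem:reserve} and~\ref{lem:learn}, the remaining cases have probability $o(1)$, and \eqref{eq:crude} bounds their conditional cost by $O(M)$.

The data of Stage~2 are independent of Stage~1. Lemma~\ref{lem:learn} and Jensen's inequality give $\E\min(1,\rb/c)\le\min(1,\E\kappa_\F)+o(1)$. Assumption~\ref{ass:regular} with $\varepsilon_M=2/\ell$ gives $\E\{e_\chi(u_1);T>m\}\le e_\chi(0)=o(M)$. Stages~1 and~2 use at most $\E\min(T,m)+O(\delta M)$ events in expectation. Averaging \eqref{eq:fine} proves the theorem with $m$ in place of $m_0$, and $m-m_0=o(M)$.
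\end{proof}

\subsection{Regularity of the examples}
\begin{proof}[Proof of Proposition~\ref{prop:regular}]
For a group-sequential design, $e(u)$ is at most the event count at the last look, and $e(0)\ge t_1$. States near $B$ lie within $\varepsilon_MM$ events of a look. By the central limit theorem, both decisions at the first look have probability bounded away from zero under $q_0$. These facts give all parts of Assumption~\ref{ass:regular}.

For Wald's test put $b=\min(b_0,b_1)$. Divide the walk into successive pieces, each ending when $s$ has changed by at least $b\sqrt M$ in absolute value. The expected length of a piece is at most $e(0)$. One direction has probability at least $1/2$, and $K_0=\lceil(b_0+b_1)/b\rceil$ consecutive pieces in that direction force stopping from any state. Wald's identity gives $\Lambda\le K_02^{K_0}$.

Along a local sequence, $\lceil M\rceil$ labels change $s$ by more than $(b_0+b_1)\sqrt M$ with probability bounded away from zero. Hence $\sup_ue(u)=O(M)$ and $T/M$ is uniformly integrable. Along subsequences, Donsker's theorem shows that the rescaled walk converges to a Brownian motion with drift. The expected time that this motion spends within $\varepsilon$ of the boundaries before exit tends to zero with $\varepsilon$, which gives the occupation condition. For each $\varepsilon>0$, it exits through either boundary before time $\varepsilon$ with positive probability. We may therefore take $m_0/M\to0$ sufficiently slowly.
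\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:look}]
Let $t_0/M\to0$ so slowly that $t_0\ge M/\ell$ and that each new threshold is crossed with probability at least $1/\ell$ under $q_0$. The central limit theorem permits this choice. As in the preceding proof, the modified design is regular with $m_0=t_0$. It never stops later than the original design, so Theorem~\ref{thm:size} gives the bound on $\E N$.

Take any sequence of values of $q$. Along a subsequence, $\sqrt M(q-q_0)$ is either bounded above or tends to $+\infty$. By Chebyshev's inequality, $\Prob(S_{t_0}\ge\sqrt M)\to0$ in the first case, and the original design decides~0 with probability tending to zero in the second. In both cases the new look turns a decision~0 into a decision~1 with vanishing probability. The opposite change is treated symmetrically, and uniformity follows.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
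Let $\varrho\equiv1$ in case~(a) and $\varrho=\varrho^*$ in case~(b), and put $\kappa=\kappa(g^*,\varrho)$. It suffices to consider subsequences along which $q_0$ converges, $\sqrt M(q-q_0)\to\theta$, and $\kappa$ has a positive limit. Define
\[
D^*=(A-q)Y-(A-\pi_1)g^*(X),\qquad\psi=\rb D^*/\varrho(X).
\]
Then $\psi$ is uniformly bounded, and direct calculation gives
\[
\E(D^*\mid X,A)=\pi_1(1-q)h^*(X,1)-\pi_0qh^*(X,0).
\]
This function depends only on $X$, has mean zero, and vanishes in case~(b). For small $\varepsilon$, the law $dP'=(1+\varepsilon\psi)\,dP$ therefore satisfies Assumption~\ref{ass:model}. In case~(b) it also has the same covariate distribution as $P$.

The same display shows that $\psi$ is orthogonal to $(A-\pi_1)g^*(X)$, so that $\E\{\psi(A-q)Y\}=\kappa\pb q(1-q)$. The event rate under $P'$ is $\pb\{1+O(\varepsilon)\}$. Its label probability $q'$ thus satisfies
\[
q'-q=\varepsilon\kappa q(1-q)\{1+O(\varepsilon)\}.
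\]
For any $\theta'\ne\theta$, we can choose $\varepsilon=O(M^{-1/2})$ so that $\sqrt M(q'-q_0)\to\theta'$.

In case~(a), $\E\psi^2=\kappa\pb q(1-q)$. In case~(b), $\E(\psi^2\mid X)$ equals this constant, and covariates carry no information for distinguishing $P$ from $P'$. In either case each enrolled patient contributes at most
\[
\tfrac12\varepsilon^2\kappa\pb q(1-q)\{1+O(\varepsilon)\}=\frac{\pb(\theta'-\theta)^2}{2\kappa\sigma^2M}\{1+o(1)\}
\]
to the Kullback--Leibler divergence of $P$ from $P'$. Let $\operatorname{kl}$ denote the divergence between Bernoulli laws. The chain rule and the data-processing inequality, applied to the decision of an exact copy, give
\begin{equation}\label{eq:kl}
\frac{\pb\,\E N}{\kappa M}\ge\{1-o(1)\}\frac{2\sigma^2\operatorname{kl}\{\beta(q),\beta(q')\}}{(\theta'-\theta)^2}.
\end{equation}

Now let $\sigma^2$ denote its limit. For Brownian motion with drift $\theta$ and variance $\sigma^2$, let $\beta_\infty(\theta)$ be the probability of leaving $(-b_0,b_1)$ at the top and $e_\infty(\theta)$ the expected exit time. As in the proof of Proposition~\ref{prop:regular}, $\beta(q)\to\beta_\infty(\theta)$, $\beta(q')\to\beta_\infty(\theta')$ and $\E T/M\to e_\infty(\theta)$.

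If $\theta\ne0$, take $\theta'=-\theta$. The likelihood ratio of the stopped Brownian paths then depends only on the exit point, so
\[
\operatorname{kl}\{\beta_\infty(\theta),\beta_\infty(-\theta)\}=(2\theta)^2e_\infty(\theta)/(2\sigma^2).
\]
The right side of \eqref{eq:kl} tends to $e_\infty(\theta)$.

If $\theta=0$, let $\theta'\to0$ after $M\to\infty$. We have $\beta_\infty(0)=b_0/(b_0+b_1)$ and $\beta_\infty'(0)=b_0b_1/\{\sigma^2(b_0+b_1)\}$. The right side of \eqref{eq:kl} tends to
\[
\frac{\sigma^2\beta_\infty'(0)^2}{\beta_\infty(0)\{1-\beta_\infty(0)\}}=\frac{b_0b_1}{\sigma^2}=e_\infty(0).
\]
In both cases $\pb\,\E N\ge\{\kappa-o(1)\}\E T$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
Let $E$ be the event that the copy reports $r$ after fewer than $j$ events in arm $a$. For $\varepsilon\in(0,1)$, obtain $P_\varepsilon$ from $P$ by multiplying $h^*(\cdot,a)$ by $\varepsilon$. On histories possible under $P$, each event in arm $a$ contributes a factor $\varepsilon$ to the likelihood ratio of $P_\varepsilon$ to $P$. Every other observation contributes a factor of at least one. Hence $\Prob_{P_\varepsilon}(E)\ge\varepsilon^{j-1}\Prob_P(E)$.

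Under $P_\varepsilon$, a label equals $a$ with probability $O(\varepsilon)$. Since $T$ is bounded, a union bound shows that the design decides $r$ with probability $O(\varepsilon^j)$. By exactness, $\Prob_{P_\varepsilon}(E)=O(\varepsilon^j)$. Letting $\varepsilon\to0$ gives $\Prob_P(E)=0$.
\end{proof}

\end{document}
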